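\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PR}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{An Elementary Proof that XOR is the Only Negative Fixed-Parity Gate on Two Finite Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The co-information of three variables can take either sign, and a negative value is commonly read as evidence of synergy. Down and Mediano showed that, among functions $Z=f(X,Y)$ defined on all pairs of symbols from two finite alphabets, only the XOR gate has negative co-information for every full-support joint distribution of the inputs. Their argument passes through a signed measure space for entropy and a theory of ideals within it. Here we give a short proof directly from the definition of entropy. Expanding one cubic writes the co-information of XOR as a sum with no positive term, while distributions on two outcomes rule out every other non-trivial gate. The same sum shows that XOR has zero co-information precisely when at most two of its four outcomes have positive probability.
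\end{abstract}

\section{Introduction}

Mutual information is never negative, but its extension to three variables, the \textbf{co-information} \cite{mcgill, bell}
\begin{align}
I(X;Y;Z) = {} & H(X)+H(Y)+H(Z) \notag\\
& - H(X,Y) - H(X,Z) - H(Y,Z) \label{EQUATION_CoInformation}\\
& + H(X,Y,Z), \notag
\end{align}
has no such guarantee. Partial Information Decomposition \cite{williams} interprets this quantity as redundancy less synergy, and the usual illustration of a negative value is the XOR of two independent fair bits.

In general the sign depends on the input distribution as well as on the gate. Down and Mediano \cite[Theorem 32]{down} proved that XOR is exceptional: no other deterministic gate on two finite inputs is dominated by synergy however those inputs are distributed. Their proof, the only one we know of, takes place in the logarithmic decomposition of \cite{downlog}, a refinement of Yeung's $I$-measure \cite{yeung}. It represents co-information by an ideal and bounds the degrees of its generators \cite[Theorems 22 and 24]{down}. It then finds the sign of an ideal with one generator, by an induction resting on the derivatives of the measure \cite[Lemma 26]{down}, and deduces sign criteria for larger ideals \cite[Theorems 29 and 31]{down}. A further induction, on the sizes of the alphabets, completes the argument.

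In this paper we prove both directions of the theorem without these tools. The negativity of XOR, which accounts for the analytic work in \cite{down}, comes down to the inequality
\begin{equation}
\label{EQUATION_Cubic}
(a+b)(a+c)(a+d) > a^2(a+b+c+d)
\end{equation}
for positive $a,b,c,d$. To reach it we read co-information one outcome at a time. This pointwise view is well established \cite{ince, finn}, and has been applied to XOR with uniform inputs \cite{finn}. Our observation is that it settles the sign for arbitrary inputs. The resulting entropy inequality has the shape of a four-variable Hornich--Hlawka inequality (see \cite{marinescu} for that theory), but no result of that kind is needed.

For uniqueness we keep two ideas from \cite{down}: concentrating the probability on a few outcomes, and propagating equalities of $f$ between outcomes which differ in both inputs. We obtain those equalities straight from \eqref{EQUATION_CoInformation}, and propagate them without induction.

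The elementary facts about entropy that we use are recalled in appendix \ref{APPENDIX_Background}, and appendix \ref{APPENDIX_Proofs} contains the entire proof.

\begin{example}
\label{EXAMPLE_ModThree}
Let $X$ and $Y$ take values in $\{0,1,2\}$, and let $Z = X+Y \bmod 3$. As with XOR, any two of the variables determine the third, and independent uniform inputs give a negative co-information, here $-\log 3$. Suppose instead that $(X,Y)$ is $(0,0)$ or $(1,1)$ with equal probability. Then $X$, $Y$ and $Z$ all record the same fair coin, and the co-information is $+1$ bit. The behaviour of XOR must therefore depend on its alphabets being binary.
\end{example}

Section \ref{SECTION_Pointwise} identifies what is special about the binary case. Section \ref{SECTION_FixedParity} turns the second distribution of the example into a test for all gates, and ends with the theorem.

\section{A Pointwise Perspective on Co-information}
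\label{SECTION_Pointwise}

\subsection{Gates and their distributions}

We first fix the setting, which is that of the proof of \cite[Theorem 32]{down}.

\begin{definition}
Let $\cX$ and $\cY$ be non-empty finite sets. A \textbf{gate} is a function $f$ defined on the outcome space $\Omega = \cX\times\cY$. Each probability distribution $p$ on $\Omega$ gives random variables $X$, $Y$ and $Z=f(X,Y)$, whose co-information we denote by $I_p$. We say that $p$ has \textbf{full support} if $p_\omega>0$ for all $\omega\in\Omega$.
\end{definition}

The names of the symbols have no effect on entropy, so we do not distinguish XOR from its relabellings, such as XNOR.

\begin{definition}
A gate is \textbf{the XOR gate} if, after relabelling the input and output symbols, $\cX=\cY=\{0,1\}$ and $f(x,y) = x+y \bmod 2$.
\end{definition}

\subsection{The co-information of XOR}

Number the outcomes of the XOR gate as follows.
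\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$\omega$ & $X$ & $Y$ & $Z$ \\
\hline
1 & 0 & 0 & 0 \\
2 & 0 & 1 & 1 \\
3 & 1 & 0 & 1 \\
4 & 1 & 1 & 0 \\
\hline
\end{tabular}
\end{center}
Each row shares its value of $X$ with one of the other rows, its value of $Y$ with a second, and its value of $Z$ with the third. The three marginal probabilities at any outcome are thus the three factors on the left of \eqref{EQUATION_Cubic}, which leads to the following formula.

\begin{lemma}
\label{LEMMA_Formula}
For the XOR gate and any distribution $p$,
\begin{equation}
\label{EQUATION_Formula}
I_p = -\sum_{\omega:\,p_\omega>0} p_\omega \log\left(1+\frac{s}{p_\omega^2}\right),
\end{equation}
where $s = p_1p_2p_3+p_1p_2p_4+p_1p_3p_4+p_2p_3p_4$.
\end{lemma}

The sign can now be read off. If at least three outcomes have positive probability, then $s>0$ and $I_p<0$. Otherwise $s=0$ and $I_p=0$.

\begin{example}
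For uniform inputs $s = 1/16 = p_\omega^2$, and we recover the familiar value $I_p=-1$ bit. For the uniform distribution on three outcomes $s=1/27$, so $I_p = -\log(4/3)\approx -0.42$ bits.
\end{example}

\section{Fixed-Parity Gates}
\label{SECTION_FixedParity}

In example \ref{EXAMPLE_ModThree}, positive co-information came from two outcomes which all three variables could tell apart. A gate whose co-information is never positive can have no such pair.

\begin{lemma}
\label{LEMMA_TwoPoint}
If a gate $f$ has $I_p\leq 0$ for every distribution $p$, then
\begin{equation}
\label{EQUATION_Diagonal}
f(x,y)=f(x',y') \quad \text{whenever $x\neq x'$ and $y\neq y'$.}
\end{equation}
\end{lemma}

For binary inputs this condition leaves only XOR and the constant gates. Adding further symbols to either input leaves only the constant gates.

In the terminology of \cite{down}, a system is \textbf{negative fixed-parity} when its co-information is negative regardless of the probabilities. Since a point mass gives $I_p=0$ for every gate, this can be made precise either by restricting to full support or by allowing zero at some distributions. The theorem holds under both readings.

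\begin{theorem}[Down and Mediano]
\label{THEOREM_XOR}
For a gate $f$ on the product $\cX\times\cY$ of two non-empty finite sets, the following are equivalent:
\begin{enumerate}
\item[(i)] $f$ is the XOR gate;
\item[(ii)] $I_p<0$ for every $p$ of full support;
\item[(iii)] $I_p\leq 0$ for every $p$, and $I_p<0$ for some $p$.
\end{enumerate}
\end{theorem}

\begin{remark}
Here, as in \cite{down}, the inputs may be dependent and every pair of input symbols is an outcome. Neither convention can be dropped, as one sees by writing \eqref{EQUATION_CoInformation} as $I(X;Y)-I(X;Y|Z)$ or as $I(Y;Z)-I(Y;Z|X)$.

By the first form, independent inputs give $I_p\leq 0$ for every gate. For the second convention, allow only the pairs $(0,0)$, $(0,1)$, $(1,0)$ and $(2,0)$, each with positive probability, and let $Z$ be the XOR of $\min(X,1)$ and $Y$. Both $Y$ and $Z$ are constant on the event $X\neq 0$, so replacing $X$ by $\min(X,1)$ does not change the second form. Lemma \ref{LEMMA_Formula} then shows that the co-information is negative, although $X$ takes three values.
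\end{remark}

\section{Conclusion}

We have shown that the characterisation of XOR among gates on two finite inputs follows from the expansion of a cubic and a test on pairs of outcomes. The expansion also gives a little more than the sign of the average: no outcome of the XOR gate makes a positive contribution to the co-information, and the total vanishes exactly on distributions supported on at most two outcomes.

The theory of ideals in \cite{down} addresses other information quantities and larger numbers of variables, which we have not considered. It would be interesting to know which of its other fixed-parity quantities also have a fixed sign outcome by outcome.

\begin{thebibliography}{9}

\bibitem{bell}
A.~J. Bell. The co-information lattice. In \emph{Proceedings of ICA 2003}, 2003.

\bibitem{down}
K.~J.~A. Down and P.~A.~M. Mediano. Algebraic representations of entropy and fixed-parity information quantities. arXiv:2409.04845, September 2024.

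\bibitem{downlog}
K.~J.~A. Down and P.~A.~M. Mediano. A logarithmic decomposition and a signed measure space for entropy. arXiv:2409.03732, 2024.

\bibitem{finn}
C.~Finn and J.~T. Lizier. Pointwise partial information decomposition using the specificity and ambiguity lattices. arXiv:1801.09010, 2018.

\bibitem{ince}
R.~A.~A. Ince. Measuring multivariate redundant information with pointwise common change in surprisal. \emph{Entropy}, 19(7):318, 2017.

\bibitem{marinescu}
D.-\c{S}. Marinescu and C.~P. Niculescu. A survey of the Hornich--Hlawka inequality. arXiv:2407.03278, 2024.

\bibitem{mcgill}
W.~McGill. Multivariate information transmission. \emph{Transactions of the IRE Professional Group on Information Theory}, 4(4):93--111, 1954.

\bibitem{williams}
P.~L. Williams and R.~D. Beer. Nonnegative decomposition of multivariate information. arXiv:1004.2515, 2010.

\bibitem{yeung}
R.~W. Yeung. A new outlook on Shannon's information measures. \emph{IEEE Transactions on Information Theory}, 37(3):466--474, 1991.

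\end{thebibliography}

\appendices

\section{Background on Entropy}
\label{APPENDIX_Background}

Logarithms are taken to base 2. The entropy of a variable $V$ on $\Omega$ is $H(V)=-\sum_v \PR(V=v)\log \PR(V=v)$, where $0\log 0=0$. It is a continuous function of $p$. Splitting each event $V=v$ into its outcomes gives
\begin{equation}
\label{EQUATION_Entropy}
H(V) = -\sum_{\omega:\,p_\omega>0} p_\omega \log \PR\bigl(V=V(\omega)\bigr).
\end{equation}

\section{Proofs for Results}
\label{APPENDIX_Proofs}

\subsection*{Proof of Lemma \ref{LEMMA_Formula}}
\begin{proof}
Any two of $X$, $Y$, $Z$ determine the outcome, so all four joint entropies in \eqref{EQUATION_CoInformation} equal $H(X,Y)$. Writing $x,y,z$ for the values of the variables at $\omega$, equation \eqref{EQUATION_Entropy} gives
\begin{align*}
I_p &= H(X)+H(Y)+H(Z)-2H(X,Y)\\
&= -\sum_{\omega:\,p_\omega>0} p_\omega \log \frac{\PR(X=x)\,\PR(Y=y)\,\PR(Z=z)}{p_\omega^2}.
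\end{align*}
Fix $\omega=(x,y)$, and let $a,b,c,d$ be the probabilities of $(x,y)$, $(x,1-y)$, $(1-x,y)$ and $(1-x,1-y)$ respectively. Since $a+b+c+d=1$, the numerator is
\begin{align*}
&(a+b)(a+c)(a+d)\\
&\qquad= a^2(a+b+c+d)+abc+abd+acd+bcd\\
&\qquad= p_\omega^2+s. \qedhere
\end{align*}
\end{proof}

\subsection*{Proof of Lemma \ref{LEMMA_TwoPoint}}
\begin{proof}
If $(x,y)$ and $(x',y')$ violate \eqref{EQUATION_Diagonal}, give each of them probability $1/2$. Each of $X$, $Y$, $Z$ distinguishes these two outcomes, so all seven entropies in \eqref{EQUATION_CoInformation} equal $1$. Then $I_p = 3-3+1>0$, a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{THEOREM_XOR}}
\begin{proof}
(i) $\Rightarrow$ (ii). Full support gives $s>0$ in lemma \ref{LEMMA_Formula}.

(ii) $\Rightarrow$ (iii). Every distribution is a limit of distributions of full support, and $I_p$ is continuous in $p$.

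(iii) $\Rightarrow$ (i). If one of $X$, $Y$, $Z$ were constant on $\Omega$, the terms of \eqref{EQUATION_CoInformation} would cancel for every $p$. Hence $|\cX|,|\cY|\geq 2$ and $f$ is not constant. By lemma \ref{LEMMA_TwoPoint}, $f$ satisfies \eqref{EQUATION_Diagonal}.

Suppose that $|\cX|\geq 3$. Given $x,x'\in\cX$ and $y\in\cY$, choose $x''\notin\{x,x'\}$ and $y'\neq y$. By \eqref{EQUATION_Diagonal},
\[
f(x,y)=f(x'',y')=f(x',y),
\]
so $f(x,y)=g(y)$ for some function $g$. But then \eqref{EQUATION_Diagonal} says that $g(y)=g(y')$ for all $y\neq y'$, making $f$ constant. Thus $|\cX|=2$, and by symmetry $|\cY|=2$.

Label both alphabets $\{0,1\}$. Condition \eqref{EQUATION_Diagonal} now reads $f(0,0)=f(1,1)$ and $f(0,1)=f(1,0)$. These two values differ because $f$ is not constant, so $f$ is the XOR gate.
\end{proof}

\end{document}
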